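# How Much Can One Class Gain from a Hierarchy? Minimax Rates for Hierarchical Maxent

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical maximum entropy (HME) estimates several related densities and bounds their average error. We ask how accurately any method can estimate one chosen density. We consider Gibbs distributions on a finite space, with known $\ell_1$ budgets on the edges of a tree, and we ignore polylogarithmic factors. On every tree, a record at distance $d$ from the target is worth $e^{-d}$ target records. This determines the minimax relative entropy when the number of classes is moderate and the target's own budget is at least one. HME with its theoretically prescribed widths extracts at most $e^{-2d}$, whatever importance it gives the target. For one group of relatives with equal budgets and sample sizes, we determine the rate for any number of relatives, allowing quasi-polynomially many features. It contains an additional term that does not decrease with the number of relatives. Thus many small datasets can be polynomially less useful than one dataset of the same total size at the same distance.

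## 1. Introduction

Related datasets are often analyzed together for the sake of one of them. Dudík, Blei and Schapire (2007) introduced *hierarchical maximum entropy* (HME) with such a case in mind: a rare species has too few records, so its distribution is estimated with the help of its relatives. Their guarantee (their Theorem 3) controls a weighted average of the errors of all classes. The weights can be chosen freely, but the group effects in the bound are rescaled along with them. The bound therefore does not tell us how much a particular species stands to gain. In this paper, we study the largest gain available to any estimator.

As a running example, take $k+1$ bird species with $m$ records each. Each parameter vector is the sum of a shared part of $\ell_1$ norm at most $\sqrt m$ and a private part of norm at most $b$, where $1\le b\le\ln m$. Let $k$ be any fixed power of $m$ that is at least $m^3$, and allow quasi-polynomially many features and locations. Up to logarithms, HME has average error $m^{-1/2}$. We show that the minimax error for one designated species is, up to logarithms,

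$$
\begin{cases}
m^{-1/2} & \text{if } e^b\le m^{1/3},\\
e^{3b/2}/m & \text{if } m^{1/3}\le e^b\le m^{1/2},\\
e^{b/2}/\sqrt m & \text{if } m^{1/2}\le e^b\le m .
\end{cases}\tag{1}
$$

So the average guarantee can be made individual up to $b=\frac13\ln m$, and no further. If the $km$ additional records all came from one relative, the error would be $m^{-1/2}$ throughout.

The closest minimax results concern regression with $\ell_1$-bounded differences between tasks (Li et al., 2022; Tian & Feng, 2023). They assume well-conditioned designs, under which source records count in full. In the known-bias rates of Chakraborty and Maity (2026), equally distant sources likewise matter only through their total size. Kim (2026) replaces eigenvalue conditions with a comparability constant, without claiming optimal dependence on it. Hanneke and Xu (2026) show that many sources can be hard to exploit when their relevance is unknown. We make no conditioning assumption, and our lower bounds hold although all budgets are known.

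Each of our effects has a precedent. Dividing the sample size by a bound on the density ratio is familiar from covariate shift (Ma et al., 2023), and the Lasso is known to be suboptimal for ill-conditioned designs (Pathak & Ma, 2024). Errors that survive the addition of small datasets go back to Neyman and Scott (1948), and also arise with corrupted batches (Qiao & Valiant, 2018). To our knowledge, the matching rates below, including the transitions in (1), are new.

Section 2 states the minimax rates. Section 3 constructs an estimator that attains them. Sections 4 and 5 prove the lower bounds. Section 6 shows that HME itself falls short.

## 2. The Risk of a Single Class

Let $\mathcal X$ be a finite space and $\mathcal F$ a finite set of features $f:\mathcal X\to[0,1]$. The Gibbs distribution with parameter $\lambda$ is $q_\lambda\propto e^{\lambda\cdot f}$. The function $\lambda\cdot f$ varies by at most $\|\lambda\|_1$ over $\mathcal X$.

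Class $0$ is the *target*, and classes $1,\dots,k$ are its *relatives*. The classes are the leaves of a tree whose inner nodes are groups. Above the group of all classes we place an origin $o$. Every edge has a nonnegative *budget*, and we assume that the edge at the target has budget at least one. Vectors $\lambda_v$ at the nodes are *admissible* if $\lambda_o=0$ and the $\ell_1$ difference across each edge is within its budget. These differences are the quantities that HME penalizes when importance is proportional to sample size.

Class $z$ supplies $m_z\ge1$ independent records from $\pi_z=q_{\lambda_z}$. Let $d$ be the path metric given by the budgets, and put

$$
m=m_0,\qquad M=\sum_{z\ge0}m_z,\qquad R=d(0,o),\qquad N=\sum_{z\ge1}m_ze^{-d(0,z)} .
$$

We study the minimax relative entropy

$$
\mathcal R=\sup_{|\mathcal X|,|\mathcal F|\le D}\ \inf_{\hat p}\ \sup_{\lambda\text{ admissible}}\mathbf E\,\mathrm{RE}(\pi_0\,\|\,\hat p).
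$$

The estimator knows the features, the tree and the budgets, and may output any distribution.

Write $\ell=1+\ln M$ and $L=\ln D$. **We assume throughout that $L\ge C_0\ell^2$** for a large absolute constant $C_0$. The symbols $O$ and $\Omega$ hide absolute constants. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ also hide fixed powers of $L$.

**Theorem 1.** *For every tree,*

$$
\min\Big\{1,\ \frac1{\sqrt m}+\frac R{\sqrt{m+N}}\Big\}\ \lesssim\ \mathcal R\ \lesssim\ \min\Big\{1,\ \frac1{\sqrt m}+\frac R{\sqrt{m+N}}+\frac k{m+N}\Big\}.
$$

The bounds match whenever $k\le R\sqrt{m+N}$. The extra term corresponds to each relative contributing about one misleading record. To describe its real cost, define

$$
a=\min\Big\{1,\frac kN\Big\},\qquad
\Phi=\min\Big\{a,\ \sqrt{\frac{ae^b}m},\ \frac{(aR)^{2/3}}{m^{1/3}}\Big\},\tag{2}
$$

where $b$ is the budget of a relative.

**Theorem 2.** *Suppose there is a single group, with budget $B\ge1$. Let the target have budget $b_0\ge1$, and let each relative have budget $b$ and $n$ records. Then $R=B+b_0$, $N=kne^{-b_0-b}$, and*

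$$
\mathcal R\asymp\min\Big\{1,\ \frac R{\sqrt m},\ \frac1{\sqrt m}+\frac R{\sqrt N}+\Phi\Big\}.
$$

Here $a=\min\{1,e^{b_0+b}/n\}$, so $\Phi$ does not depend on $k$. The term $R/\sqrt m$ is the rate of single-class maxent (Dudík et al., 2004). Setting $n=m$, $b_0=b$ and $B=\sqrt m$ gives (1).

## 3. Performance Guarantees

Both upper bounds come from the following statement, which does not use the tree structure.

**Proposition 3.** *Suppose that $\|\lambda_0\|_1\le R$ with $R\ge1$, and that some unknown $\eta$ satisfies $\|\lambda_z-\eta\|_1\le b_z$ for all $z\ge0$. Let $b=\max_{z\ge1}b_z$, $\nu_z=m_ze^{-b_0-b_z}$ and $N=\sum_{z\ge1}\nu_z$, and define $\Phi$ by (2). Then an estimator that knows $R$ and the $b_z$ achieves*

$$
\mathbf E\,\mathrm{RE}(\pi_0\|\hat p)\lesssim\varepsilon:=1/\sqrt m+R/\sqrt N+\Phi .
$$

We first prove three lemmas. For nonnegative functions, let $h^2(p,q)=\sum_x(\sqrt p-\sqrt q)^2$. For distributions,

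$$
h^2(p,q)\le\mathrm{RE}(p\|q)\le\big(2+\ln\max_x p/q\big)h^2(p,q)\tag{3}
$$

(Birgé & Massart, 1998, Lemma 5). Mixing an estimate with the uniform distribution, with weight $1/D$, makes the ratio at most $D^2$ and moves the estimate by at most $2/D$ in $h^2$. It therefore suffices to bound the expected $h^2$ error.

The first lemma is Maurey's sampling argument (Pisier, 1981).

**Lemma 4.** *For $t\in(0,1]$, the $\ell_1$ ball of radius $r$ contains a net of $\exp(O(L^2(1+r^2/t^2)))$ vectors such that each $\theta$ in the ball has a net vector $\theta'$ with $|\theta\cdot f-\theta'\cdot f|\le t$ everywhere. In that case $h^2(q_\theta,q_{\theta'})=O(t^2)$.*

*Proof.* Write $\theta$ as the mean of a random vector that is zero or $\pm r$ times a coordinate vector. By Hoeffding's inequality and a union bound over $\mathcal X$, the average of $\lceil2r^2\ln(4D)/t^2\rceil$ independent copies works with positive probability. Take all such averages as the net. ■

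The second lemma selects a distribution by robust tests, in the manner of Birgé (2006) and Baraud (2011). Contamination matters less when the candidates are pointwise close.

**Lemma 5.** *Let $\mathcal Q$ be a finite set of positive distributions with $|q-q'|\le t(q+q')$ for all pairs, where $t\le1$. Let $\hat\mu$ be a sum of independent random point masses with weights in $[0,1/N']$. Suppose $\mathbf E\hat\mu=\mu_1+\mu_2$, where $\mu_1\ge0$ and $\mu_2$ is signed. There is a rule that picks $\hat q\in\mathcal Q$ from $\hat\mu$ so that, for each $q^*\in\mathcal Q$, with probability at least $1-1/D$,*

$$
h^2(\hat q,q^*)=O\Big(h^2(\mu_1,q^*)+t\|\mu_2\|_1+\frac{L+\ln|\mathcal Q|}{N'}\Big).
$$

*Proof.* For a pair $q,q'$, let

$$
\varphi=\frac{q-q'}{q+q'},\qquad \Delta(q,q')=\sum_x(q+q')\varphi^2,\qquad T(q,q')=\sum_x\Big(\hat\mu-\frac{q+q'}2\Big)\varphi .
$$

Then $\Delta\ge h^2$, and $T$ is antisymmetric. Pick the $q$ that minimizes $\max\{\Delta(q,q'):T(q,q')\le0\}$.

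Take $q=q^*$ and write $h_1=h(\mu_1,q^*)$. Since $\|\sqrt{\mu_1}\varphi\|_2\le h_1+\sqrt\Delta$, the Cauchy–Schwarz inequality gives

$$
\mathbf ET\ge\frac\Delta2-h_1(h_1+2\sqrt\Delta)-t\|\mu_2\|_1,\qquad
\operatorname{Var}T\le\frac{(h_1+\sqrt\Delta)^2+t\|\mu_2\|_1}{N'} .
$$

If $\Delta$ exceeds a large multiple of the expression in the lemma, Bernstein's inequality gives $\mathbf P(T\le0)\le e^{-\Omega(N'\Delta)}\le1/(D|\mathcal Q|)$. Hence the criterion at $q^*$ has the claimed order with probability at least $1-1/D$. One of $T(q^*,\hat q)$ and $T(\hat q,q^*)$ is nonpositive, so $\Delta(\hat q,q^*)$ is at most that criterion. ■

The third lemma compresses a mixture of exponential functions. Fix a finite set $\mathcal C$ of nonnegative functions. An *atom* is a function $c\,e^{\theta\cdot f+\theta_0}$ with $c\in\mathcal C$, $\|\theta\|_1\le L$ and $|\theta_0|\le3L$.

**Lemma 6.** *For each integer $s\ge1$ there is a set $\mathcal G$ of functions, with $\ln|\mathcal G|=O(s(L^3+\ln|\mathcal C|))$, that has the following property. Let $G$ be a random atom, $g=\mathbf EG$ and $V=\mathbf EG^2/g^2$, with $V=0$ where $g=0$. If $s\ge50L\max_xV$, then for every distribution $p$ some $\hat g\in\mathcal G$ satisfies*

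$$
\hat g\ge g/3,\qquad \sum_{x:\,g>0}p\,(g/\hat g-1)^2=O\big(\mathbf E_pV/s+D^{-2}\big).
$$

*Proof.* We use the Poisson estimator of an exponential (see Beskos et al., 2006). Given $G$, draw $I\sim\mathrm{Poisson}(L^2)$ and independent functions $\phi_i\in\{0\}\cup\pm\mathcal F$ with mean $\theta\cdot f/L$. The nonnegative function

$$
\tilde G=c\,e^{\theta_0}\prod_{i\le I}(1+\phi_i/L)
$$

has conditional mean $G$ and conditional second moment at most $eG^2$.

Let $\bar g$ average $s$ independent copies of $\tilde G$. Where $g>0$, we have $\mathbf E(\bar g/g-1)^2\le eV/s$. Chernoff's method, with $e^{-u}\le1-u+u^2/2$ for $u\ge0$, gives $\mathbf P(\bar g\le g/2)\le e^{-s/(8eV)}\le D^{-2}$. By a union bound and Markov's inequality, some outcome has $\bar g\ge g/2$ everywhere, uses at most $4sL^2$ factors, and has $\sum_{g>0}p(\bar g/g-1)^2\le4e\mathbf E_pV/s$.

Round each $\theta_0$ to a multiple of $1/D$ to obtain $\hat g$, and note that $|g/\hat g-1|\le3|\hat g/g-1|$. Let $\mathcal G$ consist of all expressions of this form and length. ■

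*Proof of Proposition 3.* Write $p=\pi_0$ and $d_z=b_0+b_z$. We may assume $\varepsilon\le1/2$, because the uniform distribution has risk at most $L$. Discard the relatives with $d_z>L$, and redefine $k$, $N$ and $\varepsilon$ accordingly. This lowers $N$ by at most one and at most doubles $\varepsilon$.

Split each sample into a *pilot* of size $\lfloor m_z/2\rfloor$ and a *main sample*. We first describe an estimator that receives *advice* from a fixed finite set. The correct advice depends only on the truth and the pilots. The last step removes the need for it.

**Step 1: approximate weights.** Define

$$
\psi_0^*=\ln(p/q_\eta)-b_0\le0,\qquad \psi_z^*=\ln(\pi_z/q_\eta)+b_z\ge0\quad(z\ge1).
$$

Weighting class $z$ by $e^{\psi_0^*-\psi_z^*}$ would turn $\pi_z$ into $e^{-d_z}p$. Lemma 4 and a grid for the constant term give a fixed set $\Psi$, with $\ln|\Psi|=O(L^4)$, that contains functions $\psi_0$ and $\psi_z^\circ$ satisfying

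$$
\psi_0^*-\tfrac12\le\psi_0\le\psi_0^*,\qquad \psi_z^*\le\psi_z^\circ\le\psi_z^*+\tfrac12 .
$$

The advice includes $\psi_0$, but not the $\psi_z^\circ$.

Fix $z$ with $\nu_z\ge2$. A *candidate* is any $\psi\in\Psi$ with $\psi\ge\psi_0$. It defines a weight $w=e^{\psi_0-\psi}\le1$ and a residual ratio $v=e^{d_z}w\pi_z/p$, for which

$$
e^{\psi_z^\circ-\psi-1}\le v\le e^{\psi_z^*-\psi}\le e^{\psi_z^\circ-\psi}.\tag{4}
$$

For each set $E=\{\psi'-\psi''>5\}$ with $\psi',\psi''\in\Psi$, let $P=p(E)$ and $W=\mathbf E_p[v1_E]=e^{d_z}\mathbf E_{\pi_z}[w1_E]$. Let $\tilde P$ and $\tilde W$ be their empirical versions on the pilots. Put $\tau=CL^4(1/m+1/\nu_z)$, and write $x\sim y$ if $x\le2y+\tau$ and $y\le2x+\tau$. For a large constant $C$, multiplicative Chernoff bounds give $P\sim\tilde P$ and $W\sim\tilde W$ for all $z$, candidates and sets, with probability at least $1-1/D$. Assume this event.

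A candidate *passes* if, for each $E$, there are nonnegative $P'\sim\tilde P$ and $W'\sim\tilde W$ with $P'/3\le W'\le P'$. By (4), $\psi_z^\circ$ passes. Let $\psi_z$ be the passing candidate with the largest minimum value, and let $w_z,v_z$ be its weight and ratio. Then $\min\psi_z\ge\min\psi_z^*\ge\max\psi_z^*-b$, so

$$
v_z\le e^b.\tag{5}
$$

Passing implies $W\le16P+15\tau$ and $P\le48W+39\tau$. On $\{\psi_z^\circ-\psi_z>5\}$ we have $W\ge e^4P$, and on $\{\psi_z-\psi_z^\circ>5\}$ we have $W\le e^{-5}P$. In both cases $P+W=O(\tau)$. Let $E_z$ be the union of these two sets. Outside $E_z$, we have $e^{-6}\le v_z\le e^5$.

If $\nu_z<2$, set $w_z=v_z=0$ and $E_z=\mathcal X$. If $a=1$, do so for all $z$. Define

$$
\alpha_z=\frac{\nu_z}N,\qquad g_0=\sum_z\alpha_zv_z1_{E_z^c},\qquad g_1=\sum_z\alpha_zv_z1_{E_z}.
$$

Summing over $z$ gives

$$
\sum_z\alpha_zp(E_z)+\mathbf E_pg_1\lesssim a':=a+1/m.\tag{6}
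$$

**Step 2: the exceptional region.** By Hoeffding's inequality, an average of $O(L)$ of the indicators $1_{E_z}$ is within $1/4$ of $\sum_z\alpha_z1_{E_z}$ everywhere. Let $U$ be the set where this average is at least $1/2$. Then

$$
p(U)\lesssim a',\qquad e^{-6}/4\le g_0\le e^5\ \text{ outside }U.\tag{7}
$$

The set $U$ belongs to a fixed family of size $e^{O(L^5)}$, and we add it to the advice. All multipliers used in atoms below likewise belong to a fixed set $\mathcal C$ of size $e^{O(L^5)}$.

**Step 3: correcting the pooled sample.** Let $\tilde\pi_z$ be the empirical distribution of the main sample. We form

$$
\hat\mu=\frac1{\hat g}\sum_{z\ge1}\frac{m_z}Nc_z\tilde\pi_z ,
$$

with multipliers $c_z$ specified below. The function $\hat g$ is advice from Lemma 6, with $s=\lceil CLm\varepsilon\rceil$. Let $\mathcal Q$ consist of the Gibbs distributions from Lemma 4 with radius $R$ and accuracy $\sqrt\varepsilon$. It contains a $q^*$ with $h^2(p,q^*)=O(\varepsilon)$, and $\ln|\mathcal Q|\lesssim R^2/\varepsilon\le N\varepsilon$. There are two cases.

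*Case 1: $\Phi=\sqrt{ae^b/m}$.* Since $\Phi\le a$, we have $am\ge e^b$. Hence $a'\le2a$ and $m\varepsilon\ge e^b$. Let $c_z=1$ on $U$ and $c_z=w_z$ elsewhere. Put

$$
g^{(z)}=\frac{m_zc_z\pi_z}{Np},\qquad g=\sum_zg^{(z)} .
$$

Then $g\ge1$ on $U$, and $g=g_0+g_1$ outside $U$.

Let $\alpha'$ be the probability vector with $\alpha'_z\propto m_z\min_x(\pi_z/q_\eta)$. Draw $z$ from $\omega=(\alpha+\alpha')/2$, and let $G=g^{(z)}/\omega_z$. This is an atom with mean $g$. The ratio $\pi_z/q_\eta$ varies by a factor of at most $e^b$, so on $U$ we have $g^{(z)}/\alpha_z'\le e^bg$, and thus $V\le2e^b$. Outside $U$, (5) gives

$$
\mathbf EG^2\le2\sum_z\alpha_zv_z^2\le2e^5g_0+2e^bg_1 .
$$

By (6) and (7), $\max V=O(e^b)$ and $\mathbf E_pV\lesssim1+ae^b\le m\varepsilon^2$. Lemma 6 supplies $\hat g$ such that $\mu_1:=\mathbf E\hat\mu=pg/\hat g$ has $h^2(\mu_1,p)\lesssim\varepsilon$. Set $\mu_2=0$ and $t=1$.

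*Case 2: $\Phi=at$, where $t=\min\{1,(R^2/(am))^{1/3}\}$.* Let $c_z=0$ on $U$ and $c_z=w_z$ elsewhere, and let $\hat\mu$ vanish on $U$. Draw $z$ from $\alpha$ and apply Lemma 6 to the atom $v_z1_{(U\cup E_z)^c}$. Its mean is $g_01_{U^c}$, and $V=O(1)$.

Outside $U$, put $\mu_1=pg_0/\hat g$ and $\mu_2=pg_1/\hat g$. On $U$, put $\mu_1=p$ and $\mu_2=-p$. Then $\mathbf E\hat\mu=\mu_1+\mu_2$, with $h^2(\mu_1,p)\lesssim\varepsilon$ and $t\|\mu_2\|_1\lesssim ta'\le\varepsilon$.

If $t<1$, partition $\mathcal Q$ according to a second net, of accuracy $t/2$. Members of one cell have ratios within $e^{\pm2t}$, so they satisfy $|q-q'|\le t(q+q')$. Add the cell of $q^*$ to the advice and restrict $\mathcal Q$ to it. The logarithm of the number of cells is $\lesssim R^2/t^2=mat\le m\varepsilon$.

In both cases, each record has weight $O(1/N)$ in $\hat\mu$. Conditionally on the pilots, Lemma 5 returns $\hat q$ with $h^2(\hat q,p)\lesssim\varepsilon$.

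**Step 4: removing the advice.** Run Steps 1–3 with every possible advice, returning a fixed member of $\mathcal Q$ whenever a step is undefined. The resulting list has log-size $\lesssim m\varepsilon$ and is independent of the target's main sample. Apply Lemma 5 to this list and the empirical distribution of that sample, with $t=1$ and $\mu_1=p$. The selected distribution has $h^2$ error $\lesssim\varepsilon$, except with probability $O(1/D)$. ■

*Upper bounds in Theorems 1 and 2.* The uniform distribution gives $\mathcal R\lesssim1$. Lemmas 4 and 5, applied to the target alone with squared accuracy $R/\sqrt m$, give $\mathcal R\lesssim R/\sqrt m$. For Theorem 2, apply Proposition 3 with $\eta$ equal to the group's parameter. For Theorem 1, the single-class bound suffices if $N\le m$. Otherwise apply the proposition with $\eta=\lambda_0$, $b_0=0$ and $b_z=d(0,z)$, and use $\Phi\le k/N$. ■

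## 4. Distant Relatives

Our lower bounds place a pattern in a region that the relatives seldom visit. The space consists of a set $A$ and $S$ further points. The set $A$ is a grid with $r$ rows and $T$ columns, both powers of two.

Put $s=rT$. Let $\chi_1,\dots,\chi_s$ be the Walsh functions on $A$, extended by zero. They take values $\pm1$ on $A$ and are orthogonal. Each is the product of a Walsh function of the row and a Walsh function $\chi'_i$ of the column. The features include $1_A$ and $f_j=(1+\chi_j)/2$.

For $\sigma\in\{\pm1\}^s$ and an amplitude $\epsilon>0$, define

$$
\zeta_\sigma=\epsilon\sum_j\sigma_j\chi_j,\qquad\text{so that}\quad\zeta_\sigma(x,y)=\sum_{i=1}^TH_i(x)\chi_i'(y)\ \text{ on }A .
$$

Up to an additive constant, $\zeta_\sigma$ is given by the parameter $2\epsilon\sigma$, of norm $2\epsilon s$. Call $\sigma$ *regular* if all $|H_i(x)|$ are at most

$$
\bar H=\epsilon\sqrt{2r\ln(20s)} .
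$$

By Hoeffding's inequality, at least nine tenths of all $\sigma$ are regular.

We will use the fact that, for a distribution $q$ and a function $|\zeta|\le1$,

$$
\mathrm{RE}\big(qe^\zeta/\mathbf E_qe^\zeta\,\big\|\,q\big)=\int_0^1u\operatorname{Var}_{q_u}(\zeta)\,du\le4\mathbf E_q\zeta^2,\tag{8}
$$

where $q_u\propto qe^{u\zeta}$ satisfies $q_u\le e^2q$.

**Lemma 7.** *Let $p_*$ be uniform on $A$, with $p_*(A)=\alpha\le1/2$, and let $p_\sigma\propto p_*e^{\zeta_\sigma}$. Assume $T\bar H\le1$. Suppose each regular $\sigma$ has a prior on admissible parameters under which $\pi_0=p_\sigma$ and the law of the data is within total variation $1/10$ of a law $P_\sigma$. If $\mathrm{RE}(P_\sigma\|P_*)\le s/16$ for a common $P_*$, then $\mathcal R=\Omega(\alpha s\epsilon^2)$.*

*Proof.* For regular $\sigma,\sigma'$, the ratios $p_\sigma/p_*$ and $p_{\sigma'}/p_*$ lie in $[e^{-2},e^2]$. Therefore

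$$
h^2(p_\sigma,p_{\sigma'})=\Omega\big(\operatorname{Var}_{p_*}(\zeta_\sigma-\zeta_{\sigma'})\big)=\Omega\big(\alpha\epsilon^2\,|\{j:\sigma_j\ne\sigma_j'\}|\big).
$$

The last step uses orthogonality and the inequality $\operatorname{Var}_{p_*}\zeta\ge(1-\alpha)\mathbf E_{p_*}\zeta^2$ for $\zeta$ supported on $A$.

Draw a uniform regular $\sigma$, and let $p_{\hat\sigma}$ be the regular member nearest to the estimate in $h$. The joint law of $\sigma$ and data from $P_\sigma$ has relative entropy at most $s/16+\ln(10/9)$ from the product of the uniform law on $\{\pm1\}^s$ and $P_*$. Under that product, $\sigma\cdot\hat\sigma$ is a sum of $s$ independent signs. The Donsker–Varadhan inequality gives

$$
\mathbf E[\sigma\cdot\hat\sigma]\le\sqrt{2s\big(s/16+\ln(10/9)\big)}\le3s/5 .
$$

So $\hat\sigma$ has at least $s/5$ errors on average under $P_\sigma$, and at least $s/10$ under the actual law. The triangle inequality and (3) complete the proof. ■

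*Lower bound in Theorem 1.* Put $N_+=m+N$, $T=1$ and $\epsilon=1/(20\ell\sqrt{N_+})$. Let $s$ be the largest power of two not exceeding $\min\{R\sqrt{N_+},N_+\}$. Then $T\bar H\le1$ and $2\epsilon s\le R/\ell$.

Give node $v$ the coefficient $\theta_v$ on $1_A$ and the coefficients $2t_v\epsilon\sigma$ on the $f_j$, where

$$
\theta_v=\Big(1-\frac1\ell\Big)\big(\min\{R,\ell\}-\min\{d(0,v),\ell\}\big),\qquad t_v=\Big(1-\frac{d(0,v)}R\Big)_+ .\tag{9}
$$

Both vanish at the origin. The two parts use at most fractions $1-1/\ell$ and $1/\ell$ of each budget, so the parameters are admissible.

Take $S=\lceil se^{\theta_0}\rceil$, and let $P_*$ be the law of the data with the pattern removed. Under $P_*$, the target gives $A$ mass $\alpha\in[1/3,1/2]$. Class $z$ gives it mass at most

$$
e^{\theta_z-\theta_0}\le e\big(e^{-d(0,z)}+1/M\big).\tag{10}
$$

By (8), the actual law $P_\sigma$ satisfies $\mathrm{RE}(P_\sigma\|P_*)\le8eN_+s\epsilon^2\le s/16$. Lemma 7 yields $\mathcal R\gtrsim\min\{1,R/\sqrt{N_+}\}$.

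To obtain $\mathcal R\gtrsim1/\sqrt m$, repeat the argument with $\theta_v=0$ and $t_v=1\{v=0\}$, replacing $R$ by $1$ and $N_+$ by $m$. This uses only the target's own edge. ■

## 5. Many Small Relatives

In Section 4, enough relatives would eventually reveal the pattern. We now give each relative a random private parameter that conceals it. The parameter suppresses most of $A$ and leaves a few rows much less suppressed. These rows are arranged to cancel the pattern in all moments of low order. Moment matching through polynomial duality is a standard device (see Wu & Yang, 2016). The difficulty here is to cancel a pattern of large $\ell_1$ norm within a small budget.

The next lemma treats one row.

**Lemma 8.** *Let $J\ge1$ be an integer, $Q\ge8J^2$, $t\in(0,1]$ and $T\bar H\le t/(24J^3)$. For each $\zeta=\sum_iH_i\chi_i'$ with all $|H_i|\le\bar H$, there is a random function*

$$
u=\xi_0\prod_{j=1}^I\xi_j^{1_{C_j}}
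$$

*with the following properties.*

1. *The height $\xi_0\in[1,Q]$ and the factors $\xi_j\in[1,1+1/J]$ range over sets of at most $J+3$ values that do not depend on $\zeta$. Each $C_j$ is one of the $2T$ sets $\{\chi_i'=\pm1\}$.*
2. *For any columns $y_1,\dots,y_j$ with $j\le J$, repetitions allowed, $\mathbf E\prod_iu(y_i)e^{\zeta(y_i)}$ does not depend on $\zeta$.*
3. *Let $K=0$ if $\xi_0=1$ and $I=0$, and let $K=1+I$ otherwise. Then $\mathbf E4^K\le1+O(tJ^2/Q)$.*

*Proof.* The Markov brothers' inequality states that a polynomial $P$ of degree at most $J$ satisfies $\max|P'|\le(2J^2/l)\max|P|$ on an interval of length $l$. It gives $|P'(1)|\le2J^3\max_{[1,1+1/J]}|P|$. Applied on $[0,Q]$, it gives $\max_{[0,Q]}|P|\le2\max_{[1,Q]}|P|$, and hence $|P(1)-P(0)|\le(4J^2/Q)\max_{[1,Q]}|P|$.

By duality and Carathéodory's theorem, there are signed measures $\Delta_1$ on $[1,1+1/J]$ and $\Delta_2$ on $[1,Q]$, each supported on at most $J+2$ points, such that for all these polynomials

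$$
\int P\,d\Delta_1=P'(1),\qquad \int P\,d\Delta_2=P(1)-P(0).
$$

Their total variation norms satisfy $\|\Delta_1\|\le2J^3$ and $\|\Delta_2\|\le4J^2/Q$.

Write $\zeta=\sum_C\zeta_C1_C$ over the $2T$ sets, with $\zeta_C=\pm H_i$. For $H\ge\bar H$, consider a Poisson process of pairs $(C,\xi)$ with intensity $H|\Delta_1|-\zeta_C\Delta_1$ for each $C$. Let $W=\prod\xi^{1_C}$ be the product over its points. If $n_C$ of the columns $y_1,\dots,y_j$ lie in $C$, then $\int(\xi^{n_C}-1)\,d\Delta_1=n_C$. The Poisson product formula gives

$$
\mathbf E\prod_iW(y_i)=\exp\Big(H\sum_C\int(\xi^{n_C}-1)\,d|\Delta_1|\Big)\prod_ie^{-\zeta(y_i)}.\tag{11}
$$

Thus $W$ has property 2. We next modify it so that it is almost always trivial.

Let $\Pi_0$ and $\Pi_1$ be the laws of the process for $H=\bar H$ and $H=3\bar H/t$. The first intensity is at most $t$ times the second. The second has total mass at most $12J^3T\bar H/t\le1/2$. Consequently $\Pi_0\le2t\Pi_1$ on nonempty configurations, while $1-\Pi_0(\emptyset)\le t/2\le2t\Pi_1(\emptyset)$. That is,

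$$
|\Pi_0-\delta_\emptyset|\le2t\Pi_1.\tag{12}
$$

Put $\kappa=2t\|\Delta_2\|\le1$. Draw the height $\xi_0$ and the configuration jointly from

$$
(1-\kappa)\,\delta_1\otimes\delta_\emptyset\ +\ 2t\,|\Delta_2|\otimes\Pi_1\ +\ (1-\kappa)\,\Delta_2\otimes(\Pi_0-\delta_\emptyset).\tag{13}
$$

This measure has mass one, and it is nonnegative by (12). Let $u=\xi_0W$. Property 1 is immediate.

Let $M_0$ and $M_1$ be the moments (11) under $\Pi_0$ and $\Pi_1$. For $1\le j\le J$ we have $\int\xi^j\,d\Delta_2=1$, so

$$
\mathbf E\prod_iu(y_i)=(1-\kappa)+2tM_1\int\xi^j\,d|\Delta_2|+(1-\kappa)(M_0-1).
$$

The constant terms cancel, and (11) gives property 2.

Finally, the last two terms of (13) sum to at most $4t|\Delta_2|\otimes\Pi_1$, and $\mathbf E_{\Pi_1}4^I\le e^{3/2}$. This gives property 3. ■

*Lower bound in Theorem 2.* If $N\le m$, Theorem 1 suffices. Otherwise $b_0\le\ell$, so $R\le(1+\ell)B$. In view of Theorem 1, it remains to show that

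$$
\mathcal R\gtrsim\rho:=\min\Big\{a,\ \sqrt{\frac{ae^b}m},\ \frac{(aB)^{2/3}}{m^{1/3}},\ \frac B{\sqrt m}\Big\}.
$$

Let $J=\lceil C_1\ell\rceil$ and $\gamma=c_1/\ell^5$, choosing first a large constant $C_1$ and then a small constant $c_1$. We may assume $\rho^2m\ge8eJ^2$, since we already know that $\mathcal R\gtrsim1/\sqrt m$.

**Parameters.** Set

$$
t=\max\Big\{\frac\rho a,\,a\Big\},\qquad Q=\frac{\rho^2m}{ea},\qquad \epsilon=\gamma\sqrt{\frac t{am}} .
$$

Then $t\le1$ and $8J^2\le Q\le e^{b-1}$. Let $s$ and $r$ be the largest powers of two not exceeding $\rho m$ and $Q/(8tJ^2)$, respectively. Since $t\ge\rho/a$, we have $1\le r\le s$. Put $T=s/r$ and $S=\lceil se^{b_0}t/(\gamma a)\rceil$.

The last two terms in $\rho$ ensure that $\rho\sqrt{tm/a}\le B$. Using also $r\ge Q/(16tJ^2)$, we obtain

$$
2\epsilon s\le B,\qquad T\bar H=\epsilon s\sqrt{\frac{2\ln(20s)}r}\le\gamma tJ\sqrt{32e\ln(20s)}\le\frac t{24J^3}.
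$$

**The prior.** The group has parameter $2\epsilon\sigma$. The target adds $b_0$ on the feature $1_A$. Thus $\pi_0=p_\sigma$, where $p_*(A)=\alpha\in[\gamma a/(3t),\gamma a/t]$.

For each relative independently, apply Lemma 8 independently to each row of $\zeta_\sigma$. This gives a function $u$ on $A$. Let $K_x$ be the count in row $x$, and let $K=\sum_xK_x$. Property 3 and the choice of $r$ give $\mathbf E4^K=O(1)$, so $\mathbf P(K>J)=O(4^{-J})$. Condition on $K\le J$. Then $1\le u\le eQ\le e^b$.

Each such $u$ is specified by at most $J$ items, each a row with a height or a row with a set and a factor. So $u$ belongs to a family of $e^{O(\ell^2)}$ functions that does not depend on $\sigma$. For every member of this family, include a feature equal to $1-(\ln u)/b$ on $A$ and zero elsewhere.

The relative adds $-b$ on the feature corresponding to its own $u$. Its distribution has unnormalized weights

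$$
e^{-b}ue^{\zeta_\sigma}\ \text{ on }A,\qquad 1\ \text{ elsewhere}.\tag{14}
$$

All budgets are respected. Since $a\ge1/n$, we have $|\mathcal X|=e^{O(\ell)}$. Also $|\mathcal F|=e^{O(\ell^2)}$. Both are at most $D$.

**The relatives reveal almost nothing.** We simulate one relative as follows. Draw $u$ without conditioning, and draw a Poisson process whose intensity is $8nJ/S$ times (14). List $n$ of its points in random order, returning a fixed output if there are fewer. The total intensity is at least $8nJ$, so the simulation is within total variation $O(e^{-J})$ of the relative's actual sample.

In the Poisson process the rows are independent, and the part outside $A$ does not depend on $\sigma$. Let $\Lambda(y)$ be the intensity in row $x$, and let $|\Lambda|$ be its sum. Since $nae^{-b_0-b}\le1$,

$$
|\Lambda|\le\frac{8nJ}S\,T\,e^{1-b}Q\,(1+1/J)^{K_x}\le128e\gamma J^3(1+1/J)^{K_x}\le\tfrac12(1+1/J)^{K_x}.
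$$

Given $\Lambda$, the law of the row's count vector is the convolution exponential of the signed measure $\Gamma=\sum_y\Lambda(y)(\delta_{\mathbf e_y}-\delta_0)$, which has norm at most $2|\Lambda|$. The convolution exponential of any nonnegative multiple of $\Gamma$ is a probability measure. Taylor's formula with integral remainder therefore writes the law as $\sum_{j\le J}\Gamma^{*j}/j!$ plus a remainder of norm at most

$$
\frac{(2|\Lambda|)^{J+1}}{(J+1)!}\le\frac{4^{K_x}}{(J+1)!}.
$$

The sum is a polynomial of degree at most $J$ in $\Lambda$. By property 2, its expectation does not depend on $\sigma$. The remainder has expected norm $O(e^{-J})$.

Summing over rows and relatives, the laws of all the relatives' data under any two regular $\sigma$ differ in total variation by $O(kre^{-J})=O(M^2e^{-J})$. This is at most $1/10$.

**Applying Lemma 7.** Let $P_\sigma$ be the product of $p_\sigma^{\otimes m}$ with the relatives' law for one fixed regular sign vector. Define $P_*$ in the same way from $p_*$. By (8),

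$$
\mathrm{RE}(P_\sigma\|P_*)\le4m\alpha s\epsilon^2\le4\gamma^3s\le s/16 .
$$

Hence $\mathcal R=\Omega(\alpha s\epsilon^2)=\Omega(\gamma^3\rho)$. ■

## 6. The Performance of HME

We finally compare HME with Theorem 1. For a class or group $v$, let $m_v$ be its number of records. Given importance weights $c(z)$, HME maximizes the weighted entropy $\sum_zc(z)\mathrm H(p_z)$. For each $v$ and each feature $f$, it requires $\sum_{z\in v}(m_z/m_v)\mathbf E_{p_z}f$ to be within $\beta_0/\sqrt{m_v}$ of the empirical mean of $f$ in $v$.

Let $G\le2(k+1)$ be the number of distinct classes and groups, and put

$$
\beta_*=\sqrt{\tfrac12\ln(4G|\mathcal F|)} .
$$

This is the value of $\beta_0$ at which the union bound of Dudík et al. (2007) has failure probability $1/2$. Higher confidence calls for larger values.

**Theorem 9.** *For every tree, let $N_2=m+\sum_{z\ge1}m_ze^{-2d(0,z)}$. There is an admissible instance on which HME, with any importance weights having $c(0)>0$ and any $\beta_0\ge\beta_*$, satisfies*

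$$
\mathbf E\,\mathrm{RE}(\pi_0\|p_0)\gtrsim\min\{1,\ R/\sqrt{N_2}\}.
$$

*Proof.* Use the construction (9), with $S=\lceil se^{\theta_0}\rceil$ and $\epsilon=c_2/(\ell\sqrt{N_2})$ for a small constant $c_2$. Let $s=4^i$ be the least power of four exceeding $\min\{R\sqrt{N_2},N_2\}$. Then $2\epsilon s\le R/\ell$ and $\epsilon\sqrt s\le1/2$.

Identify $A$ with $\{0,1\}^i\times\{0,1\}^i$. Every Walsh coefficient of $\phi(x,y)=(-1)^{x\cdot y}$ is $\pm1/\sqrt s$, so some $\sigma$ gives $\zeta_\sigma=\epsilon\sqrt s\,\phi$. Fix this $\sigma$.

On $A$, the distribution $\pi_z$ is proportional to $1+\tanh(t_z\epsilon\sqrt s)\phi$. For every $\chi_j$ that is nonconstant on $A$, it follows that $|\mathbf E_{\pi_z}f_j-\frac12|=O(\epsilon\pi_z(A))$. By (10), $\sum_zm_z\pi_z(A)^2=O(N_2)$. The Cauchy–Schwarz inequality and $\beta_*=O(\sqrt\ell)$ now give

$$
\Big|\sum_{z\in v}\frac{m_z}{m_v}\mathbf E_{\pi_z}f_j-\frac12\Big|=O\Big(\epsilon\sqrt{\frac{N_2}{m_v}}\Big)\le\frac1{8\beta_*\sqrt{m_v}}
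$$

for every $v$. By Hoeffding's inequality, all empirical means of these features are within $\beta_*/\sqrt{m_v}$ of $1/2$, except with probability at most

$$
2G|\mathcal F|\,e^{-2\beta_*^2+1/2}=\sqrt e/2<5/6 .
$$

Suppose they are. Take any feasible solution, and spread the mass that each $p_z$ gives to $A$ uniformly over $A$. Features that are constant on $A$ keep their means, and all others acquire mean $1/2$. The solution remains feasible. Its objective strictly increases unless $p_0$ was already uniform on $A$.

So with probability at least $1/6$, HME returns a $p_0$ that is uniform on $A$. We have $\pi_0(A)=\Omega(1)$, and $\phi$ takes each sign on at least a quarter of $A$. The chain rule and Pinsker's inequality give $\mathrm{RE}(\pi_0\|p_0)=\Omega(s\epsilon^2)$, which proves the claim. ■

For example, take $R=\sqrt m$ and one relative with $m^4$ records at distance $2\ln m$. Then $N=m^2$, so the minimax error is $m^{-1/2}$ up to logarithms. However, $N_2=m+1$, so the worst-case error of HME is at least an inverse power of $\ln m$.

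## 7. Conclusion

We have determined, up to logarithms, how much one class can gain from its relatives in two settings: arbitrary trees with moderately many classes, and a single homogeneous group of any size. In the first, HME with its prescribed widths can be improved by a polynomial factor. In the second, its average guarantee cannot in general be extended to individual classes by any method.

We have not optimized the logarithmic factors, which involve the number of classes and the size of the space. Our estimator uses the budgets and performs an exhaustive search. It remains open whether an efficient algorithm attains these rates, and what replaces $\Phi$ in deeper hierarchies or with only polynomially many features.
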